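# The Price of Sparse Summaries in Feature Dependency Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Feature Dependency Discovery (iFDD) keeps its feature vectors sparse by activating, in each state, only a greedily chosen family of its conjunctions. We determine how much accuracy this *sparse summary* costs when the chosen conjunctions are disjoint. We consider value functions that are sums of bounded pairwise terms on a bounded-degree graph over $d$ variables, each with $q\ge3$ values. Ordinary conjunctions represent these functions exactly with $O(d)$ features. Under the sparse summary, for every large enough constant degree, the optimal worst-case mean squared error with $m$ features is $\Theta(d/\log m)$, from polynomial to exponential $m$. Exact representation can require $|\mathcal S|^{1-4/q}$ features, where $|\mathcal S|=q^d$ is the size of a lookup table. The lower bounds hold for all features, weights and tie-breaking orders, so no discovery criterion avoids them. Allowing active features to overlap removes the obstruction while keeping at most $d$ of them active.

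## 1. Introduction

Value functions of multi-agent problems are often modeled as sums of local terms, with one term for each pair of agents that interact (Guestrin et al., 2001; Kok & Vlassis, 2006). Such a function is linear in a small set of conjunctions. When the interactions are unknown, it is natural to learn the conjunctions from experience.

The iFDD algorithm of Geramifard et al. (2011) does this with two mechanisms. A discovery rule adds conjunctions where error accumulates. A sparse summary then decides which conjunctions are active: larger ones take precedence and switch off the features they cover. The summary was introduced to save computation and to separate the learning of special cases from that of general ones. It also changes the function class, because whether a feature is active now depends on the other features.

Existing guarantees do not measure this change. The original analysis is asymptotic and allows the representation to grow into a lookup table. The later rate analysis of Geramifard et al. (2013) activates every conjunction that holds. We therefore ask: *how well can a sparse summary of $m$ conjunctions approximate a value function that has only pairwise dependencies?*

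We show that the optimal mean squared error is $\Theta(d/\log m)$. Under the uniform distribution, a constant already has error $O(d)$. Hence there are problems on which $t$ steps of iFDD improve on a constant by a factor of only $O(\log(d+t))$, for exponentially many steps. The matching upper bound shows that this logarithmic gain is always available, even on graphs that cannot be cut into small pieces. It uses the position of an active feature in the list to measure interactions among variables that the feature does not contain.

## 2. Preliminaries

**Policy Evaluation** The state space is $\mathcal S=\{0,\dots,q-1\}^d$. A fixed policy induces a Markov chain on $\mathcal S$ with stationary distribution $\mu$ and value function $V$. The error of an approximation $\hat V$ is
$$\|V-\hat V\|_\mu^2=\mathbb E_{s\sim\mu}(V(s)-\hat V(s))^2.$$
We omit the subscript when $\mu$ is uniform.

**Pairwise Value Functions** Let $\mathcal V_\Delta$ be the class of functions
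$$V(s)=\sum_{ij\in G}W_{ij}(s_i,s_j),$$
where $G$ is a graph of maximum degree at most $\Delta$ on the variables and each $W_{ij}$ takes values in $[0,1]$. Throughout, $q$ and $\Delta$ are fixed, $d$ is sufficiently large, and unspecified positive constants depend only on $q$ and $\Delta$.

**The Sparse Summary** A *literal* $(i,a)$ asserts that $s_i=a$. We identify a state with its $d$ literals and write $s_U$ for those on a set $U$ of variables. A *feature* is a nonempty set of literals on distinct variables, and the $qd$ singletons are the *initial features*. A *representation* $\mathbf F$ is a list of distinct features, including the initial ones, in order of nonincreasing size. Algorithm 1, which we call the *scan*, computes the feature vector.

> **Algorithm 1: Scan**
> **Input:** $s,\mathbf F$
> 1. Mark all variables uncovered and set $\phi(s)\leftarrow0$.
> 2. **For each** $f\in\mathbf F$, in order:
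> 3. &emsp;**If** $f\subseteq s$ and all variables of $f$ are uncovered:
> 4. &emsp;&emsp;Set $\phi_f(s)\leftarrow1$ and mark the variables of $f$ covered.

The active features partition $s$. Weights $\theta$ define the approximation $\hat V(s)=\theta^T\phi(s)$.

The pseudocode printed by Geramifard et al. (2011) has no test for overlap. Read literally, it can activate $g$ and $h$ after $g\wedge h$, which their text rules out. Line 3 supplies the test in the form that, to our knowledge, the RLPy implementation uses (Geramifard et al., 2015). Our lower bounds depend on this form. Sec. 3.3 answers the same question for a weaker test and for the literal pseudocode.

**Probabilistic Tools** We use two standard facts.

First, let $u_A>0$ for $A$ in a finite set, and let the $\zeta_A$ be independent standard Gumbel variables. The maximizer of $\ln u_A+\zeta_A$ equals $A$ with probability proportional to $u_A$, and the maximum minus $\ln\sum_Au_A$ is standard Gumbel (see Hazan & Jaakkola, 2012). The difference of two independent standard Gumbel variables is standard logistic. It has mean zero and variance $\pi^2/3$, and its absolute value exceeds $x$ with probability at most $2e^{-x}$.

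Second, for distributions $P,Q$ and a function $X$ on a finite set,
$$\mathbb E_PX\le \mathrm{KL}(P\,\|\,Q)+\ln\mathbb E_Qe^X\tag{1}$$
(see Boucheron et al., 2013, Chapter 4).

## 3. Approach

The scan uses up the variables of every feature it activates. Our lower bounds show that, late in the scan, the uncovered variables retain too little information about their covered neighbors. Our upper bound estimates $V$ while using up only a small fraction of the variables. It has three parts:

(i) Estimate the sum of a large group of terms from one small subset of the terms that hold.

(ii) Carry the terms disturbed by this measurement into the next group.

(iii) Pass the resulting message from one feature to the next through variables that the measurements do not need.

### 3.1. Algorithm Details

We first describe parts (i) and (ii) as a randomized procedure. Fix $V\in\mathcal V_\Delta$. For each variable $i$, draw an independent uniform *blank* value $o_i$. Then
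$$V(s)=V_0(s)+\sum_t c_t\,\mathbf 1[t\subseteq s],$$
where $V_0$ is a sum of single-variable functions. The *terms* $t=\{(i,a),(j,b)\}$ range over $ij\in G$, $a\ne o_i$ and $b\ne o_j$, with
$$c_t=W_{ij}(a,b)-W_{ij}(a,o_j)-W_{ij}(o_i,b)+W_{ij}(o_i,o_j)\in[-2,2].$$
Discard terms with $c_t=0$. At most $\Delta q^2d$ remain, and each intersects at most $\Gamma=2\Delta q$ terms, counting itself. No term contains a blank literal.

Let $\epsilon$ be the reciprocal of an integer, and put $z=\epsilon/(8\Gamma)$ and $\eta=z/(2e^2)$. Fix $\epsilon$ small enough that
$$1800\,\Delta q^5\epsilon\ln(4e/z)\le1.\tag{2}$$
The accuracy is controlled by an integer $k$ with $7\ln d\le k\le\epsilon d$. Put $n=k/\epsilon$. Divide the terms into groups $\mathcal G_1,\dots,\mathcal G_K$ of size at most $n$, where
$$K=\lceil\Delta q^2d/n\rceil\le2\epsilon\Delta q^2d/k.$$
For a set $D$ of literals, let $\mathcal T_l(D)$ consist of $\mathcal G_l$ and all terms of later groups that intersect $D$.

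For each round $l$, each sign, and each set $A$ of terms whose coefficients have that sign, define
$$\sigma_l^\pm(A)=\zeta^\pm_{l,A}+\sum_{t\in A}\ln\big(e^{\eta|c_t|}-1\big),$$
using independent standard Gumbel variables. The empty set is included for both signs. A set $A$ of terms, with positive and negative parts $A^+$ and $A^-$, has *score* $\sigma_l^+(A^+)+\sigma_l^-(A^-)$ and *reading*
$$y_l(A)=\big(\sigma_l^+(A^+)-\sigma_l^-(A^-)\big)/\eta.$$
In Algorithm 2, $P_l$ holds the unused literals and $D_l$ holds those just used.

> **Algorithm 2: Estimate**
> **Input:** $s$
> 1. $P_0\leftarrow$ the non-blank literals of $s$; $D_0\leftarrow\emptyset$.
> 2. **For** $l=1,\dots,K$:
> 3. &emsp;$A_l\leftarrow$ the highest-scoring $A\subseteq\mathcal T_l(D_{l-1})$ with $\bigcup A\subseteq P_{l-1}\cup D_{l-1}$.
> 4. &emsp;$D_l\leftarrow(\bigcup A_l)\setminus D_{l-1}$; $P_l\leftarrow P_{l-1}\setminus D_l$.
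> 5. **Return** $V_0(s)+\sum_l y_l(A_l)$.

The next two lemmas hold for every choice of blanks.

**Lemma 3.1** *For every $s$, the output of Algorithm 2 has mean $V(s)$ and variance $K\pi^2/(3\eta^2)=O(d/k)$. Given the earlier rounds, terms enter $A_l$ independently, each with probability at most $2\eta$.*

**Proof** Call a term of $\mathcal T_l(D_{l-1})$ *visible* if it is contained in $P_{l-1}\cup D_{l-1}$. Let $v_l$ be the sum of the visible coefficients, and define
$$\Psi_l=\sum_{r>l}\ \sum_{t\in\mathcal G_r}c_t\,\mathbf 1[t\subseteq P_l\cup D_l].$$
We have $P_l\cup D_l=P_{l-1}$, and this set is disjoint from $D_{l-1}$. Thus the terms counted in $\Psi_{l-1}$ are the disjoint union of the visible terms and those counted in $\Psi_l$. It follows that $\sum_lv_l=\Psi_0=V(s)-V_0(s)$.

Condition on the earlier rounds. Line 3 maximizes $\sigma_l^+$ and $\sigma_l^-$ separately. For the set $T$ of visible terms of either sign,
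$$\sum_{A\subseteq T}\prod_{t\in A}\big(e^{\eta|c_t|}-1\big)=\exp\Big(\eta\sum_{t\in T}|c_t|\Big).$$
By the Gumbel identity, visible terms are selected independently with probabilities $1-e^{-\eta|c_t|}\le2\eta$, and $\eta(y_l(A_l)-v_l)$ is standard logistic. The errors of the rounds are therefore martingale differences, and their variances add. ■

Naming each selected term separately would cost order $\log d$ bits per term. The next lemma shows that $O(k)$ bits suffice for a whole selection.

**Lemma 3.2** *For each $l$ there is a family $\mathcal A_l$ of at most $(e/z)^k$ sets, each of at most $k$ terms, such that $\Pr[A_l\notin\mathcal A_l]\le e^{-k}$ for every $s$. The family depends on neither $s$ nor the Gumbel variables.*

**Proof** An *$l$-tree* is a rooted tree whose nodes are distinct pairs $(r,t)$ of a round and a term, subject to three conditions. The root satisfies $t\in\mathcal G_r$. Each child of $(r,t)$ has the form $(r+1,t')$ with $t'\cap t\ne\emptyset$. The deepest nodes belong to round $l$.

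There are at most $4^u$ tree shapes with $u$ nodes, and the shape determines the round of the root. Hence there are at most $n(4\Gamma)^u$ $l$-trees with $u$ nodes. An *$l$-forest* $H$ is a possibly empty set of node-disjoint $l$-trees. Writing $|H|$ for its number of nodes,
$$\sum_Hz^{|H|}\le\exp\Big(n\sum_{u\ge1}(4\Gamma z)^u\Big)\le e^{\epsilon n}=e^k.\tag{3}$$
For each $l$-forest with at most $k$ nodes, put the set of its round-$l$ terms in $\mathcal A_l$. By (3), $|\mathcal A_l|\le(e/z)^k$.

Every term of $A_r\setminus\mathcal G_r$ intersects a term of $A_{r-1}$. Choose one such term as its parent. The terms of $A_l$ and their ancestors then form an $l$-forest whose nodes were all selected. By Lemma 3.1, all nodes of a given forest $H$ are selected with probability at most $(2\eta)^{|H|}$. Therefore
$$\Pr[A_l\notin\mathcal A_l]\le\sum_{|H|>k}(z/e^2)^{|H|}\le e^{-2k}e^k.\qquad\blacksquare$$

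### 3.2. Properties and Performance Guarantees

We now turn Algorithm 2 into a representation and prove that its rate is optimal. We then consider exact representation.

**Achievable Quality of Approximation** Algorithm 2 remembers $D_l$ between rounds, whereas the scan remembers only which variables are covered. We store $D_l$ in the pattern of uncovered blank variables.

**Theorem 3.3** *Let $q\ge2$ and $\Delta\ge1$. There are constants $c_1,c_2$ such that, for every $V\in\mathcal V_\Delta$, every distribution $\mu$, and $d^{c_1}\le m\le2^{c_2d}$, some representation with at most $m$ features and some weights satisfy*
$$\|V-\hat V\|_\mu^2=O(d/\log m).$$

**Proof** Put $h=\lceil8k\ln(4e/z)\rceil$ and $w=34q^2h$. Let $\mathcal D_0=\{\emptyset\}$. For $l\ge1$, let $\mathcal D_l$ consist of all subsets of the sets $\bigcup A$ with $A\in\mathcal A_l$. Then $|\mathcal D_l|\le(4e/z)^k\le e^{h/8}$.

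*Storage.* Before drawing the blanks, reserve disjoint sets of variables: memory blocks $B_0,\dots,B_K$ of size $32q^2h$, and padding blocks $B'_1,\dots,B'_K$ of size $2qw$. Their total size is at most $100q^3Kh$, which is at most $d$ by (2). These variables may also occur in terms, since storage will use only their blank literals.

Arrange each memory block in $2qh$ rows of length $16q$. A *codeword* contains one variable from each row. A random codeword shares at least $h$ variables with a given one with probability at most
$$\binom{2qh}{h}(16q)^{-h}\le(e/8)^h<e^{-h}.$$
We can therefore greedily fix $\lfloor e^{h/8}\rfloor$ codewords in each block, any two sharing fewer than $h$ variables. After drawing the blanks, assign distinct codewords $Z_l(D)\subseteq B_l$ from this collection to the sets $D\in\mathcal D_l$.

*The list.* Generate features by the following nested loops, outermost first:

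1. Take $l=1,\dots,K$.
2. Take each $D\in\mathcal D_{l-1}$.
3. Take each $A\in\mathcal A_l$ with $A\subseteq\mathcal T_l(D)$, in decreasing order of score. Put $D'=(\bigcup A)\setminus D$.
4. Take each $X\subseteq Z_{l-1}(D)\cup(B_l\setminus Z_l(D'))$ with $|X\cap Z_{l-1}(D)|\ge h$, in nonincreasing order of size.
5. Take each $X'\subseteq B'_l$ of size $w-|D'|-|X|$. This number is nonnegative by the choice of $w$.

The feature consists of $D'$ and the blank literals on $X\cup X'$. Its weight is $y_l(A)$, clipped to $[-d^2,d^2]$. Discard sets containing two literals of one variable, and keep only the first copy of each feature. Neither change affects the scan. Append the initial features with weight zero. All other features have size $w$, so the list is a representation. Its length is at most
$$qd+K(4e/z)^k(e/z)^k2^{w}2^{2qw}=e^{O(k)}.$$
Finally, add to each weight the contributions of that feature's literals to $V_0$. Because the active features partition $s$, this adds exactly $V_0(s)$ to $\hat V(s)$.

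*The good event.* Fix $s$, and call variable $i$ blank if $s_i=o_i$. Variables are blank independently with probability $1/q$. Consider the event that:

- every codeword has at least $h$ blank variables;
- every padding block has at least $w$ blank variables;
- in Algorithm 2, $A_l\in\mathcal A_l$ and $|y_l(A_l)|\le d^2$ for every $l$.

By Chernoff bounds, the first two conditions fail with probability at most $(K+1)e^{h/8}e^{-h/4}+Ke^{-w/4}$. By Lemma 3.2 and the logistic tail bound, using $|v_l|=O(d)$, the third fails with probability at most $3Ke^{-k}$. The total is $O(de^{-k})$.

*Simulation.* On the good event, we claim that the following hold when the scan reaches round $l$:

- the uncovered non-blank literals of $s$ are exactly $P_{l-1}$;
- all blank variables in $Z_{l-1}(D_{l-1})$, and in $B_r\cup B'_r$ for $r\ge l$, are uncovered;
- if $l\ge2$, all other blank variables of $B_{l-1}$ are covered.

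These statements are clear for $l=1$. Assume them for $l$. Distinct codewords share fewer than $h$ variables, so only features with $D=D_{l-1}$ can be activated in this round. For this $D$, some feature generated by $A$ is available exactly when $D'\subseteq P_{l-1}$, because enough blanks remain for $X$ and $X'$. This is the constraint in line 3 of Algorithm 2. The first activated feature therefore has $A=A_l$ and $D'=D_l$.

By the order of loop 4, its set $X$ contains every blank variable of $Z_{l-1}(D_{l-1})\cup(B_l\setminus Z_l(D_l))$. No further feature of the round can then be activated, and the statements hold for $l+1$.

Thus $\hat V(s)$ equals the output of Algorithm 2 on the good event. In all cases, clipping gives $|\hat V(s)-V(s)|=O(d^3)$. By Lemma 3.1,
$$\mathbb E(\hat V(s)-V(s))^2=O(d/k)+O(d^7e^{-k})=O(d/k).$$
Average over $s\sim\mu$ and fix random choices that do at least as well as the mean. Taking $k$ to be a sufficiently small constant multiple of $\log m$, rounded down, proves the theorem. ■

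**A Hard Value Function** For a partial assignment $x$, let $g(x)$ be the total weight of the features activated by running the scan on $x$ in place of a state.

**Lemma 3.4** *(a) If the scan of $s$ is interrupted with covered set $C$ and uncovered set $R$, then $\hat V(s)=g(s_C)+g(s_R)$.*

*(b) If $s$ and $s'$ differ only at variable $j$, their scans agree as long as neither has covered $j$.*

**Proof** Let $U$ be $C$ or $R$. Each active feature of $s$ lies inside $s_U$ or avoids $U$, and those that avoid $U$ cannot block a feature inside $s_U$. By induction along the list, the scan of $s_U$ activates exactly the active features of $s$ that lie inside $s_U$. This proves (a). Part (b) follows by the same induction, since a feature avoiding $j$ holds in both states or in neither. ■

Fix $q\ge3$. Put $\lambda=200(q+2)$, $\beta=e^{-\lambda}$, $b=\lceil\beta d\rceil$ and $\Lambda=(eqd/b)^b$. For large $d$,
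$$\sum_{i\le b}\binom diq^i\le\Lambda\le e^{0.01d/q}.\tag{4}$$
In particular, a Hamming ball of radius $b$ contains at most $\Lambda$ states.

**Lemma 3.5** *There is a constant $\Delta_0(q)$ such that, for all large $d$, some graph $G$ on $d$ vertices has maximum degree at most $\Delta_0$ and an adjacency matrix $M$ with the following property. If two states $s,s'$ differ in at least $\beta d$ variables, then $M(s-s')$ has fewer than $\beta d$ zero entries.*

**Proof** Include each edge independently with probability $a/d$, for a large constant $a$. Fix a difference $v=s-s'$ with at least $\beta d$ nonzero entries, and a set $Z$ of $\lceil\beta d/2\rceil$ vertices. Outside $Z$ there is a set $U$ of $\lceil\beta d/(6q)\rceil$ vertices on which $v$ takes one nonzero value.

Condition on all edges except those between $Z$ and $U$. For $j\in Z$, the equation $(Mv)_j=0$ prescribes the number of neighbors of $j$ in $U$. These numbers are independent, and their common law converges in total variation to a Poisson law with mean $a\beta/(6q)$. Its largest point mass is below any prescribed $\rho>0$ once $a$ and then $d$ are large.

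A union bound over $v$ and $Z$ gives failure probability at most $(2q)^d2^d\rho^{\beta d/2}$, which is $o(1)$ for small $\rho$. So, with probability $1-o(1)$, every such $Mv$ has fewer than $\beta d/2$ zeros.

Now delete all edges at vertices of degree greater than $\Delta_0$. The expected number deleted is at most $d(a^2+a)/\Delta_0$. For large $\Delta_0$, at most $\beta d/8$ edges are deleted with probability at least $1/2$. This changes at most $\beta d/4$ rows of $M$. ■

For this graph, define
$$V_G(s)=\sum_{ij\in G}s_is_j.$$
Then $V_G/(q-1)^2$ belongs to $\mathcal V_{\Delta_0}$.

**Limits on the Quality of Approximation** We stop the scan partway and find order $d/\log m$ variables that can vary independently without changing its history. We then show that the rest of the scan lacks the information needed to give these variables the correct coefficients.

**Theorem 3.6** *Let $q\ge3$. There are constants $c_3,c_4$ such that every representation with $m\le2^{c_3d}$ features, with any weights, satisfies*
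$$\|V_G-\hat V\|^2\ge c_4\,d/\log m.$$

**Proof** In this proof, put $w=\lceil2\log_2m\rceil$ and $p=1/(1000q^2w)$. Since $m\ge d$, for small $c_3$ and large $d$ we have
$$w+1\le0.01d,\qquad pd\ge250,\qquad pe^\lambda\le0.005.$$
Draw $s$ uniformly, and stop its scan as soon as at least $0.64d$ variables are covered. Let $C$ and $R$ be the covered and uncovered sets. Independently of $s$, draw a set $J$ containing each variable independently with probability $p$.

*Step 1: Many variables remain free.* Reveal $J$ and the values of $s$ outside $J$. Maintain a set $I_j$ of possible values for each variable. Initially it is the full domain for $j\in J$ and $\{s_j\}$ otherwise. Call $j$ *free* when $|I_j|\ge2$.

Simulate the stopped scan as follows. Skip a feature if it involves a covered variable or has a literal $(j,a)$ with $a\notin I_j$. Otherwise *test* it: for each of its literals $(j,a)$ with $j$ free, ask whether $s_j=a$, and update $I_j$. The feature is activated exactly when all answers are yes. Given the history at any point, $s$ is uniform on $\prod_jI_j$.

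Call a feature *wide* if it has more than $w$ literals. A tested feature agrees with $s$ outside $J$. The probability that any wide feature is tested is thus at most
$$m(p+1/q)^w\le m2^{-w}\le1/d.$$
It follows that $\mathbb E|C|\le0.64d+w+1\le0.65d$.

A variable of $J$ can stop being free in three ways.

First, it may receive $q-1$ negative answers. This has probability at most $\prod_{i=2}^q(1-1/i)=1/q$, so it accounts for at most $pd/3$ variables in expectation.

Second, it may receive a positive answer in a successful test. This accounts for at most $\mathbb E|J\cap C|=p\,\mathbb E|C|\le0.65pd$ variables.

Third, it may receive a positive answer in a failed test. Such a test asks at least two questions. Wide features account for at most one such variable in expectation. For any other feature $f$, let $\kappa_f$ be the number of questions asked, taken to be zero if $f$ is not tested. Let $\nu_f\ge\kappa_f$ be the number of its variables in $J$. A test succeeds with conditional probability at least $q^{-\kappa_f}$, and $\nu_f$ is binomial and independent of $s$. Hence
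$$\begin{aligned}
\mathbb E\big[\kappa_f\mathbf 1[\kappa_f\ge2]\big]
&\le\mathbb E\big[\kappa_fq^{\kappa_f}\mathbf 1[\kappa_f\ge2]\,\phi_f(s)\big]\\
&\le\mathbb E\big[\nu_f(\nu_f-1)q^{\nu_f}\big]\;\mathbb E\phi_f(s)\\
&\le wp^2q^2e^{pqw}\,|f|\,\mathbb E\phi_f(s).
\end{aligned}$$
Since $\sum_f|f|\phi_f(s)=d$, these contributions total at most $0.002pd$.

The final set $L\subseteq J\cap R$ of free variables therefore satisfies
$$\mathbb E|L|\ge(1-\tfrac13-0.65-0.002)\,pd-1\ge0.01pd.\tag{5}$$

*Step 2: Free variables produce error.* Let $\omega=(J,R,(I_j)_{j\in R})$ at the end of the simulation. The full history determines $\omega$ and $s_C$, and leaves $s_R$ uniform on $\prod_{j\in R}I_j$. Thus $s_C$ and $s_R$ are independent given $\omega$.

Form $s'$ by keeping $s_R$ and replacing $s_C$ with an independent copy given $\omega$. Then $(\omega,s')$ has the same law as $(\omega,s)$. In particular, $s'$ is uniform and its stopped scan leaves the same set $R$ uncovered.

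Write $E=V_G-\hat V$ and $u=M(s-s')$. The vector $u$ depends only on $s_C$ and $s'_C$. By Lemma 3.4(a),
$$E(s)-E(s')=\alpha(s_C,s'_C)+\sum_{j\in R}u_js_j$$
for some function $\alpha$. Given $(\omega,s_C,s'_C)$, the variables in this sum are independent, and each free one has variance at least $1/4$. The $u_j$ are integers. Letting $X=|\{j\in J:u_j=0\}|$, we obtain
$$4\|E\|^2\ge\mathbb E(E(s)-E(s'))^2\ge\tfrac14\big(\mathbb E|L|-\mathbb EX\big).\tag{6}$$

*Step 3: Few coefficients vanish.* Let $N(s)$ be the set of states whose stopped scans leave the same pair $(R,s_R)$ as $s$. These sets partition $\mathcal S$ into at most $2^dq^{0.36d}$ cells, and the partition does not depend on $J$.

For fixed $J$, the value of $\omega$ divides each cell into at most $2^{q|J|}$ classes. Given $(J,s)$, the state $s'$ is uniform on the class $N_J(s)$ containing $s$. For comparison, let $s''$ be uniform on $N(s)$ given $(J,s)$. The relative entropy of the law of $(J,s,s')$ with respect to that of $(J,s,s'')$ is
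$$\mathbb E\ln\frac{|N(s)|}{|N_J(s)|}\le q\,\mathbb E|J|=qpd,\tag{7}$$
because the left side is the entropy of the class given $J$ and the cell.

By (4) and $q\ge3$, the probability that $s$ and $s''$ differ in fewer than $\beta d$ variables is at most
$$\mathbb E\frac{\Lambda}{|N(s)|}\le\Lambda\,2^dq^{-0.64d}\le\Lambda e^{-0.009d}\le e^{-0.005d}.$$
Otherwise, Lemma 3.5 shows that $M(s-s'')$ has fewer than $\beta d$ zeros. Let $X''$ count its zeros in $J$. Since $J$ is independent of $(s,s'')$,
$$\mathbb Ee^{\lambda X''}\le\exp(\beta dpe^\lambda)+e^{-0.005d}\exp(dpe^\lambda)\le2e^{pd}.$$
Now (1) and (7) give
$$\lambda\,\mathbb EX\le qpd+pd+\ln2\le(q+2)pd,$$
so $\mathbb EX\le0.005pd$. Substituting this and (5) into (6) yields $\|E\|^2\ge pd/3200$. ■

Theorems 3.3 and 3.6 together determine the rate.

**Corollary 3.7** *For $q\ge3$ and $\Delta\ge\Delta_0(q)$, there are constants $c,c'$ such that, whenever $d^{c}\le m\le2^{c'd}$,*
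$$\sup_{V\in\mathcal V_\Delta,\ \mu}\ \ \inf_{|\mathbf F|\le m,\ \theta}\ \|V-\hat V\|_\mu^2=\Theta\!\left(\frac d{\log m}\right).$$

Because the lower bound applies to every representation, it also limits learning.

**Corollary 3.8** *For $q\ge3$, there are a constant $c$ and an ergodic policy evaluation problem with value function $V_G$ on which every run of iFDD with the scan of Algorithm 1 satisfies*
$$\|V_G-\hat V_t\|^2=\Omega\big(d/\log(d+t)\big)\qquad\text{for all }t\le2^{cd}.$$
*This holds for all discovery thresholds, relevance measures and weight updates. The best constant has error $O(d)$.*

**Proof** At each step, resample a uniformly chosen variable uniformly. Give the transition $s\to s'$ reward $V_G(s)-\gamma V_G(s')$, with discount $\gamma<1$. The stationary distribution is uniform, and the discounted rewards telescope to $V_G$.

Each step of iFDD adds only unions of two active features, so after $t$ steps there are at most $qd+td^2$ features. Apply Theorem 3.6. Finally, each summand of $V_G$ is uncorrelated with all but at most $2\Delta_0$ summands, so the variance of $V_G$ is $O(d)$. ■

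**Minimum Features Required** Theorem 3.6 shows that an exact representation has exponential size. For fine discretizations, the exponent is close to that of a lookup table.

**Theorem 3.9** *Let $q\ge5$. If $|V_G(s)-\hat V(s)|<1/4$ for every $s$, then the representation has at least $|\mathcal S|^{1-4/q}$ features.*

**Proof** Call variable $j$ *early* in $s$ if changing $s_j$ to some other value makes the scan cover $j$ later in the list. The $q$ states that agree outside $j$ cover it with distinct features, so $j$ is early in exactly $q-1$ of them. By Markov's inequality, at least $q^d/21$ states have at most $1.05d/q$ variables that are not early. Call these states *typical*.

We count the typical states whose scan passes through an uncovered set $R$ with
$$1.1d/q\le|R|\le(1-2.8/q)d.\tag{8}$$
Such an $R$ contains at least $0.05d/q\ge b$ early variables. Let $j$ be one, and let $s'$ be a change at $j$ that delays its covering. By both parts of Lemma 3.4,
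$$\hat V(s)-\hat V(s')=g(s_R)-g(s'_R).$$
This number differs by less than $1/2$ from the integer
$$V_G(s)-V_G(s')=(s_j-s'_j)(Ms)_j.$$
Hence $(R,s_R,j,s'_j)$ determines $(Ms)_j$.

Record $(R,s_R)$ together with $b$ early variables of $R$ and their alternative values. Two states with the same record agree in $b$ entries of $Ms$. By Lemma 3.5, they differ in fewer than $\beta d$ variables. Summing over $i=d-|R|$ and using (4) twice, the number of states being counted is at most
$$\Lambda^2\sum_{i\ge2.8d/q}\binom diq^{d-i}\le\Lambda^2q^d\,d\,(e/2.8)^{2.8d/q}\le q^d\,d\,e^{-0.06d/q}=o(q^d).$$

So, for at least $q^d/22$ states, the scan jumps over the interval (8) in one activation. The feature responsible has more than $(1-3.9/q)d$ literals and holds in at most $q^{3.9d/q}$ states. There are therefore at least $q^{(1-3.9/q)d}/22$ features, which exceeds $|\mathcal S|^{1-4/q}$ for large $d$. ■

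### 3.3. Computational Complexity

The summary saves computation by keeping at most $d$ features active, so that discovery examines $O(d^2)$ pairs per step. This saving does not require disjointness. Consider the *overlapping scan*, whose line 3 asks only that $f\subseteq s$ and that *some* variable of $f$ be uncovered. It also activates at most $d$ features.

**Remark** Under the overlapping scan, every $V\in\mathcal V_\Delta$ has an exact representation with at most $dq^{\Delta+1}+qd$ features. The same holds for the literal pseudocode, which activates every feature that holds until all variables are covered.

**Proof** For $j=\Delta+1,\dots,d$, choose a set $U_j\subseteq\{1,\dots,j\}$ of size $\Delta+1$ containing $j$ and its lower-numbered neighbors. List all assignments to these sets in increasing order of $j$, followed by the initial features. Under either rule, exactly one assignment to each $U_j$ is activated, and nothing else is. Let the weights on $U_{\Delta+1}$ account for all edges inside that set. For larger $j$, let them account for the edges from $j$ to its lower-numbered neighbors. ■

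Thus changing "all" to "some" in line 3 reduces the size of an exact representation of $V_G$ from at least $|\mathcal S|^{1-4/q}$ to $O(d)$.

## 4. Discussion and Related Work

Geramifard et al. (2011) bound the asymptotic error of iFDD and show that it creates at most $(q+1)^d-1$ features. Our results are consistent with these guarantees, but show that nearly tabular size can be necessary even for pairwise dependencies.

The closest quantitative work is Batch-iFDD (Geramifard et al., 2013). Extending Parr et al. (2007), it guarantees a reduction in error when a new feature is sufficiently aligned with the Bellman error. That analysis appends a column to the feature matrix and leaves the others unchanged. Under the sparse summary, a new feature also alters existing columns. Painter-Wakefield and Parr (2012) show that greedy selection can fail to recover a small representation that exists. In our setting, no small exact representation exists. We know of no earlier size–accuracy bounds for the sparse summary.

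The scan resembles a decision list (Rivest, 1987) that continues after a rule fires and deletes that rule's variables. Step 1 of Theorem 3.6 follows the random-restriction method of Håstad (1986), which has since been developed for decision lists by Lovett et al. (2020) and Rossman (2021). Those results concern a single firing. We need to control up to $d$ dependent firings, and disjointness lets us charge their total cost to the variables. Splitting a computation along an input-dependent cut is familiar from read-once branching programs and multi-partition communication complexity (Ďuriš et al., 2004).

The upper bound also draws on known ideas. O'Donnell and Wimmer (2007), building on Talagrand (1996), use random conjunctions to approximate majority. Estimating a log-partition function by a perturbed maximum is the subject of Hazan and Jaakkola (2012). Lemma 3.2 is a witness-tree count in the style of Moser and Tardos (2010). The storage scheme is a write-once memory (Rivest & Shamir, 1982) with codewords of the kind used by Kautz and Singleton (1964). Our contribution is to combine these into measurements that correct for the variables they use up, at constant variance per round.

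## 5. Conclusion and Future Work

For pairwise value functions of large constant degree, the disjoint sparse summary has optimal error $\Theta(d/\log m)$, and exact representation can require nearly a lookup table. The obstruction lies in the activation rule and disappears when active features may overlap.

The results are worst-case and asymptotic. The degree $\Delta_0(q)$ supplied by our proof is very large, so the bounds make no prediction about existing benchmarks. The upper bound and the Remark show that good representations exist, with a chosen order among features of equal size. They do not show that online discovery finds them.

The lower bound for $q=2$ remains open. Our argument needs a moment when more than a $1/q$ fraction of the variables is uncovered and the scan has already lost information about the rest. For two-valued variables, counting does not guarantee such a moment.

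## References

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Ďuriš, P., Hromkovič, J., Jukna, S., Sauerhoff, M., and Schnitger, G. On multi-partition communication complexity. *Information and Computation*, 194, 2004.

Geramifard, A., Doshi-Velez, F., Redding, J., Roy, N., and How, J. P. Online discovery of feature dependencies. In *ICML*, 2011.

Geramifard, A., Walsh, T. J., Roy, N., and How, J. P. Batch-iFDD for representation expansion in large MDPs. In *UAI*, 2013. arXiv:1309.6831.

Geramifard, A., Dann, C., Klein, R. H., Dabney, W., and How, J. P. RLPy: A value-function-based reinforcement learning framework for education and research. *Journal of Machine Learning Research*, 16, 2015.

Guestrin, C., Koller, D., and Parr, R. Multiagent planning with factored MDPs. In *NIPS*, 2001.

Håstad, J. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

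Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

Kautz, W. H. and Singleton, R. C. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

Kok, J. R. and Vlassis, N. Collaborative multiagent reinforcement learning by payoff propagation. *Journal of Machine Learning Research*, 7, 2006.

Lovett, S., Wu, K., and Zhang, J. Decision list compression by mild random restrictions. In *STOC*, 2020. arXiv:1909.10658.

Moser, R. A. and Tardos, G. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57, 2010.

O'Donnell, R. and Wimmer, K. Approximation by DNF: Examples and counterexamples. In *ICALP*, 2007.

Painter-Wakefield, C. and Parr, R. Greedy algorithms for sparse reinforcement learning. In *ICML*, 2012. arXiv:1206.6485.

Parr, R., Painter-Wakefield, C., Li, L., and Littman, M. Analyzing feature generation for value-function approximation. In *ICML*, 2007.

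Rivest, R. L. Learning decision lists. *Machine Learning*, 2, 1987.

Rivest, R. L. and Shamir, A. How to reuse a "write-once" memory. *Information and Control*, 55, 1982.

Rossman, B. Shrinkage of decision lists and DNF formulas. In *ITCS*, 2021. arXiv:2012.05132.

Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.
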